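# Weight Decay and Pairwise Balance: A Short Proof of Neuron Condensation in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay can align the neurons of a two-layer ReLU network long after the data have been fitted. Xu, Lin, Zhou and Xu (2026) describe this process in three stages. Their main theorem states that a group of neurons near a slowly moving minimum of the residual correlation field contracts exponentially. We prove this theorem, with the same hypotheses and the same rate, from one sign check and one identity. The identity is the classical balance law, applied to a pair of neurons in the same activation cell. It gives the angle between the neurons exactly in terms of their amplitudes. It also yields condensation of surviving neurons without assuming exact balance or slow drift. Separately, we give short proofs of the other three theorems of that analysis.

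## 1 Introduction

A wide network often uses far fewer features than it has neurons. One visible form of this is condensation, in which the input weights of many neurons come to point in a common direction. Condensation is well documented for small initialization (Maennel et al., 2018; Luo et al., 2021). With large initialization, training starts in the kernel regime, where directions barely move (Jacot et al., 2018).

Xu et al. (2026) explain how weight decay produces condensation from a large initialization. They divide training into fitting, compression and condensation. Their main condensation theorem (Theorem 6, angular contraction) concerns the last stage and has three conclusions. Neurons stay in a band around a moving minimum, their angular diameter decays exponentially, and they approach the minimum if its speed tends to zero.

The original proof is elementary and rests on two lemmas about the angular equation. The first proves that the band is invariant, then integrates a Dini inequality to bound the distance to the minimum by a convolution. The second derives and integrates a differential equation for the gap between two neurons, using a divided difference. A last step splits the convolution at a late time to obtain convergence.

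We use the lengths of the neurons as well as their directions. If two balanced neurons of the same sign share an activation cell and have lengths $r_j,r_k$ and angle $\Delta_{jk}$, then

$$
\mathrm e^{2\lambda t}\,r_jr_k\sin^2(\Delta_{jk}/2)\quad\text{is constant in time,}
$$

where $\lambda$ is the weight decay coefficient. Near a negative minimum, $\mathrm e^{\lambda t}r_k$ grows exponentially, so the angle must shrink. The other two conclusions are a single sign check, read at two band widths.

**Main contributions.** We prove the angular contraction theorem in full, without a convolution estimate or an equation for angular gaps. The whole argument is Appendix D.2 together with the one-line calculation in Appendix A.2. The same identity shows that surviving neurons in a cell condense at rate $\lambda$ even when they are unbalanced (Corollary 7). We also shorten the proofs of the theorems on fitting, compression and field drift, none of which is used for the main theorem. Theorems 2, 4, 5 and 6 are due to Xu et al. and keep their original numbers. No result of that paper is assumed.

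## 2 Related Work

**Balance laws.** The identity we use is known. Arora et al. (2018) derive the matrix balance law for linear networks, including its exponential decay under weight decay. Du et al. (2018) prove its diagonal part for ReLU networks. Le and Jegelka (2022, Lemma 2) prove the off-diagonal part, without weight decay, for ReLU neurons with a common activation pattern. Kunin et al. (2021) and Kim (2026) derive the decay of such quantities from symmetry, and Yi and You (2026) classify them. Balance has also been used to prove low-rank bias (Le and Jegelka, 2022; Min et al., 2024). Our contribution is to use the off-diagonal law to prove the condensation theorem.

**Condensation and angular dynamics.** The setting and the residual correlation field follow Xu et al. (2026). We keep two of their steps in Stage III: the sign check at the edge of the band, and the splitting of the residual velocity into amplitude and angular parts, followed by completing a square. Within a cell, balanced neurons of one sign obey the equations of identical phase oscillators with common sinusoidal forcing. The conserved quantities of such systems go back to Watanabe and Strogatz (1994) and Marvel et al. (2009).

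**Weight decay in the kernel regime.** Kernel decay under weight decay was studied by Lewkowycz and Gur-Ari (2020), and the resulting exit from the kernel regime by Lyu et al. (2024). For Stages I and II we streamline the arguments of Xu et al. Counting activation changes and proving positivity of the limiting kernel through its kinks are standard techniques (Du et al., 2019).

## 3 Preliminaries

### 3.1 Basic notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. On $\mathbb R^n$, set $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$. A dot denotes a time derivative. The symbols $O_p$ and $o_p$ refer to the limit of large width $m$ with the data fixed.

### 3.2 Network and training objective

The data are $(x_i,y_i)\in\mathbb R^2$ for $1\le i\le n$, and $\tilde x_i=(x_i,1)^\top$. The parameters are $\Theta=(a_k,v_k)_{k=1}^m$, with $a_k\in\mathbb R$ and $v_k\in\mathbb R^2$. For $\lambda>0$, the residual and the objective are

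$$
e_i=\sum_k a_k\operatorname{ReLU}(v_k^\top\tilde x_i)-y_i,\qquad
\Phi=\|e\|_n^2+\frac\lambda2\|\Theta\|^2 .
$$

A gradient flow is a locally absolutely continuous curve that satisfies, almost everywhere,

$$
\dot a_k=-2M_k^\top v_k-\lambda a_k,\qquad
\dot v_k=-2a_kM_k-\lambda v_k,\qquad
M_k=\frac1n\sum_i e_i\chi_{ki}\tilde x_i. \tag{1}
$$

The mask $\chi_{ki}$ is $1$ if $v_k^\top\tilde x_i>0$, is $0$ if $v_k^\top\tilde x_i<0$, and lies in $[0,1]$ otherwise. A neuron is *dead* if all its masks vanish.

Let $J_t$ be the Jacobian of $e$, formed with the same masks. The tangent kernel and the quasi-static residual are

$$
K_t=J_tJ_t^\top/n,\qquad e_{\rm qs}(t)=-\lambda(K_t+\lambda I_n)^{-1}y .
$$

### 3.3 Amplitude and angular dynamics

Let $u(\theta)=(\cos\theta,\sin\theta)^\top$ and $u_\perp=\partial_\theta u$. Write $v_k=r_ku(\theta_k)$ with $r_k=\|v_k\|$, and define

$$
A_k=|a_k|r_k,\qquad q_k=M_k^\top u(\theta_k),\qquad p_k=M_k^\top u_\perp(\theta_k).
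$$

We call $A_k$ the amplitude, and call the neuron *balanced* if $|a_k|=r_k>0$. The radial and tangential parts of (1) are

$$
\dot r_k=-2a_kq_k-\lambda r_k,\qquad r_k\dot\theta_k=-2a_kp_k. \tag{2}
$$

The directions orthogonal to some $\tilde x_i$ cut the circle into open arcs of length at most $\pi$, called *activation cells*. We measure angles in a cell by a continuous real coordinate. All neurons in a cell $I$ have the same masks, so they share one vector $M_k=M_I(e)$, which is linear in $e$. While a neuron is in a cell, its equations (1) have continuous coefficients and hold at every time.

Set $\phi_\theta=(\operatorname{ReLU}(\tilde x_i^\top u(\theta)))_{i\le n}$ and, within cells, $\psi_\theta=\partial_\theta\phi_\theta$. Let $C_\phi$ and $C_\psi$ be the suprema of their $\|\cdot\|_n$ norms. The *residual correlation field* is $q_t(\theta)=\langle e(t),\phi_\theta\rangle_n$, which equals $M_I(e(t))^\top u(\theta)$ on $I$.

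A *smooth negative minimum* is a local minimum $\theta_*\in I$ of $q_t$ with depth $R=-q_t(\theta_*)>0$. The vector $M_I(e)$ has component $-R$ along $u(\theta_*)$ and component $0$ along $u_\perp(\theta_*)$, so

$$
M_I(e)=-R\,u(\theta_*). \tag{3}
$$

**Proposition 1 (Gradient flow and pairwise balance).** *Almost everywhere along the flow,*

$$
\dot e=-2(K_t+\lambda I_n)e-2\lambda y,\qquad \dot\Phi=-\|\dot\Theta\|^2. \tag{4}
$$

*Let $B_{jk}=a_ja_k-v_j^\top v_k$. If $j=k$, or if neurons $j$ and $k$ lie in one cell throughout $[T,t]$, then*

$$
B_{jk}(t)=\mathrm e^{-2\lambda(t-T)}B_{jk}(T). \tag{5}
$$

See Appendix A for the proof. With $\overline{\mathcal A}_T=\Phi(\Theta(T))/\lambda$, the decrease of $\Phi$ gives

$$
\|\Theta(t)\|^2\le2\overline{\mathcal A}_T\qquad(t\ge T). \tag{6}
$$

### 3.4 Neuron condensation

Put $\Delta_{jk}=|\theta_j-\theta_k|$. A group $G$ has angular diameter $\operatorname{diam}_\theta G=\max_{j,k\in G}\Delta_{jk}$, and it *condenses* if this diameter tends to zero.

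For balanced neurons of the same sign, $B_{jk}=2r_jr_k\sin^2(\Delta_{jk}/2)$. As long as they share a cell, (5) therefore reads

$$
\sin^2\frac{\Delta_{jk}(t)}2
=\mathrm e^{-2\lambda(t-T)}\,\frac{r_j(T)\,r_k(T)}{r_j(t)\,r_k(t)}\,\sin^2\frac{\Delta_{jk}(T)}2. \tag{7}
$$

## 4 Main results

We state the results in the order of the three stages. Their proofs are independent of one another, except that the first two stages share Lemma 3. The main theorem is Theorem 6.

### 4.1 Stage I: Equilibration of the residual

For this subsection, draw all initial parameters independently from $N(0,m^{-2\gamma})$. Set $\rho_m=m^{1-2\gamma}$, $\varepsilon_m=\lambda/\rho_m$ and $\kappa_m=\lambda_{\min}(K_0)$. The matrix $\bar K=\mathbb EK_0/\rho_m$ does not depend on $m$.

**Theorem 2 (Residual equilibration).** *Let the inputs be distinct, and fix $\lambda>0$ and $\gamma\in[1/4,1/2)$. Then $K_0/\rho_m\to\bar K\succ0$ in probability. The time*

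$$
T_{\rm I}=\frac{\log(\log m/\varepsilon_m)}{2(\kappa_m+\lambda)}
$$

*is $O_p(\rho_m^{-1}\log(\rho_m/\lambda))$, and*

$$
\sup_{t\le T_{\rm I}}\|K_t-K_0\|=O_p(\log m),
$$

$$
e(T_{\rm I})=-\varepsilon_m\bar K^{-1}y+o_p(\varepsilon_m),\qquad
\|e(T_{\rm I})-e_{\rm qs}(T_{\rm I})\|=o_p(\varepsilon_m).
$$

The proof is in Appendix B. The kernel bound slightly improves the original $O_p((\log m)^{3/2})$. In this stage and the next, we compare both $e$ and $e_{\rm qs}$ with one explicit curve, so that $e_{\rm qs}$ never has to be differentiated.

**Lemma 3 (Residual comparison).** *Suppose $K_t+\lambda I_n\succeq\kappa I_n$ on $[t_0,t_1]$, with $\kappa>0$. For a $C^1$ curve $\bar e$, put $\xi=(K_t+\lambda I_n)\bar e+\lambda y$. Then on this interval $\|e_{\rm qs}-\bar e\|\le\|\xi\|/\kappa$ and*

$$
\|e(t)-\bar e(t)\|\le \mathrm e^{-2\kappa(t-t_0)}\|e(t_0)-\bar e(t_0)\|
+\frac1\kappa\sup_{[t_0,t_1]}\big(\|\xi\|+\tfrac12\|\dot{\bar e}\|\big).
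$$

*The same bounds hold for $\|\cdot\|_n$.*

The proof is in Appendix A.3.

### 4.2 Stage II: Kernel decay and amplification of the field

**Theorem 4 (Kernel decay and field amplification).** *Fix $\beta,L,\Gamma$, and let $y\ne0$. Let the masks be constant on an interval $[t_0,t_1]$ with $\lambda(t_1-t_0)\le L$. Assume that on this interval each non-dead neuron has*

$$
\beta^{-1}\le|a_k/r_k|\le\beta,\qquad |q_k|+|p_k|\le\varepsilon\lambda .
$$

*Assume also that $\kappa_*=\lambda_{\min}(K_{t_0})$ satisfies $\|K_{t_0}\|\le\Gamma\kappa_*$ and $\lambda\le\varepsilon\kappa_*$. Put $\tau=t-t_0$, $N=\|e_{\rm qs}(t_0)\|_n$ and $\delta_0=\|e(t_0)-e_{\rm qs}(t_0)\|_n/N$. If $\varepsilon$ is small enough, then with $C=C(\beta,L,\Gamma)$ and for all $t\in[t_0,t_1]$,*

$$
\|K_t-\mathrm e^{-2\lambda\tau}K_{t_0}\|\le C\varepsilon\,\mathrm e^{-2\lambda\tau}\|K_{t_0}\|, \tag{8}
$$

$$
\|e(t)-e_{\rm qs}(t)\|_n\le C(\delta_0+\varepsilon)\|e_{\rm qs}(t)\|_n, \tag{9}
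$$

$$
\sup_\theta|q_t(\theta)-\mathrm e^{2\lambda\tau}q_{t_0}(\theta)|\le C(\delta_0+\varepsilon)\,\mathrm e^{2\lambda\tau}C_\phi N. \tag{10}
$$

The proof is in Appendix C. The original statement is the case $t_0=T_{\rm I}$.

### 4.3 Stage III: Drift of the minimum and condensation

With sums over non-dead neurons, define the amplitude variation $\mathcal V_A=\sum_k|\dot A_k|$ and the angular energy $P=\sum_kA_kp_k^2$.

**Theorem 5 (Field drift).** *Assume that from time $T$ on, each neuron stays in a fixed cell and each non-dead neuron is balanced. Then for $t\ge T$,*

$$
P(t)\le \mathrm e^{-2\lambda(t-T)}P(T)+\frac{C_\phi^2}4\int_T^t\mathrm e^{-2\lambda(t-s)}\mathcal V_A(s)^2\,ds, \tag{11}
$$

$$
\|\dot e\|_n\le C_\phi\mathcal V_A+2C_\psi\sqrt{\overline{\mathcal A}_TP}. \tag{12}
$$

*Any differentiable branch $\theta_*(t)$ of smooth negative minima in a fixed cell, with depth at least $R_0>0$, satisfies*

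$$
|\dot\theta_*|\le\frac{C_\psi}{R_0}\Big(C_\phi\mathcal V_A+2C_\psi\sqrt{\overline{\mathcal A}_TP}\Big). \tag{13}
$$

The proof is in Appendix D.1. This theorem is the route by which small amplitude variation supplies the drift hypothesis of the main theorem.

**Theorem 6 (Angular contraction).** *Let $0<d<\pi/2$ and $R_0>0$. For $t\ge T$, let $\theta_*(t)$ be a differentiable branch of smooth negative minima of depth $R(t)\ge R_0$, whose band $[\theta_*(t)-d,\theta_*(t)+d]$ is contained in one fixed cell. Let $G$ consist of at least two neurons that have $a_k=r_k>0$ for $t\ge T$ and lie in the band at time $T$. Suppose that*

$$
\sup_{t\ge T}|\dot\theta_*(t)|<2R_0\sin d .
$$

*Then:*

1. *No neuron of $G$ leaves the band.*
2. *The group condenses: with $c_d=2R_0\cos d$,*
$$
\operatorname{diam}_\theta G(t)\le\mathrm e^{-c_d(t-T)}\operatorname{diam}_\theta G(T)\qquad(t\ge T).
$$
3. *If also $\dot\theta_*(t)\to0$, then $\theta_k(t)-\theta_*(t)\to0$ for each $k\in G$.*

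The proof is in Appendix D.2. It applies unchanged to balanced negative neurons near a positive maximum, because (1) is invariant under $(a_k,M_k)\mapsto(-a_k,-M_k)$.

Exact balance is an idealization. By (5) with $j=k$, a neuron with Gaussian initialization almost surely never attains it. The pairwise law does not need it.

**Corollary 7 (Condensation without balance).** *Let neurons $j$ and $k$ stay in one cell for $t\ge T$. At every $t\ge T$ with $a_j(t)a_k(t)>0$,*

$$
\sqrt{A_j(t)A_k(t)}\;\sin\frac{\Delta_{jk}(t)}2\le\overline{\mathcal A}_T\,\mathrm e^{-\lambda(t-T)}.
$$

*In particular, if a group of neurons of one sign stays in one cell with amplitudes bounded away from zero, its diameter is $O(\mathrm e^{-\lambda t})$.*

The proof is in Appendix D.3. The corollary makes no assumption on the existence, depth or speed of a minimum.

## 5 Discussion

Identity (7) separates the roles of the hypotheses in Theorem 6. Slow drift keeps the neurons in the band. The depth of the minimum bounds how fast they can shrink. Weight decay then forces the angle to close.

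The identity also gives the true rate. If the amplitudes of two balanced neurons of the same sign in one cell converge to positive limits, their angle is either zero or asymptotic to a positive multiple of $\mathrm e^{-\lambda t}$. The exponent in Corollary 7 therefore cannot be improved for such a pair.

The results remain conditional, as in Xu et al. (2026). We do not prove that training from a random initialization reaches the hypotheses of Stages II and III, and we do not treat condensation on a cell boundary.

## 6 Conclusion

The angular contraction theorem follows from a sign check and the pairwise balance law. Within an activation cell, this law turns a lower bound on amplitudes into an upper bound on angles. It thereby connects amplitude stabilization to condensation directly.

## Appendix A: Neuron dynamics

### A.1 Proof of Proposition 1: residual and objective

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applied to the preactivations, this gives $\dot e=J_t\dot\Theta$ almost everywhere. Equation (1) says $\dot\Theta=-\frac2nJ_t^\top e-\lambda\Theta$, and homogeneity gives $J_t\Theta=2(e+y)$. Substitution yields the equation for $\dot e$, and

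$$
\dot\Phi=\big(\tfrac2nJ_t^\top e+\lambda\Theta\big)^\top\dot\Theta=-\|\dot\Theta\|^2 .
$$

### A.2 Proof of Proposition 1: pairwise balance

In both cases $M_j=M_k=:M$, so (1) gives

$$
\dot B_{jk}=-2M^\top(a_kv_j+a_jv_k)+2M^\top(a_jv_k+a_kv_j)-2\lambda B_{jk}=-2\lambda B_{jk}.\qquad\square
$$

### A.3 Proof of Lemma 3

The first bound follows from $e_{\rm qs}-\bar e=-(K_t+\lambda I_n)^{-1}\xi$. By (4), $z=e-\bar e$ satisfies $\dot z=-2(K_t+\lambda I_n)z-2\xi-\dot{\bar e}$. Hence, almost everywhere,

$$
\frac{d}{dt}\|z\|\le-2\kappa\|z\|+2\|\xi\|+\|\dot{\bar e}\| .
$$

Integrating gives the second bound. $\square$

### A.4 The kernel as a quadratic form

For $z\in\mathbb R^n$, put $g_k=\sum_iz_i\chi_{ki}\tilde x_i$. The block of $J_t^\top z$ belonging to neuron $k$ is $(v_k^\top g_k,\,a_kg_k)$. Therefore

$$
z^\top K_tz=\frac1n\sum_kQ_k,\qquad Q_k=(v_k^\top g_k)^2+a_k^2\|g_k\|^2. \tag{14}
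$$

## Appendix B: Proof of Theorem 2

**Initialization.** The matrix $K_0/\rho_m$ is an average of $m$ independent integrable matrices whose common law does not depend on $m$. It thus converges to $\bar K$ in probability.

If $z^\top\bar Kz=0$, then (14) shows that $\sum_iz_i\operatorname{ReLU}(v^\top\tilde x_i)=0$ for almost every $v$, and so for every $v$. At $v=(1,b)^\top$, this function of $b$ has a slope jump $z_i$ at $b=-x_i$. Hence $z=0$ and $\bar K\succ0$. It follows that $\kappa_m/\rho_m\to\lambda_{\min}(\bar K)>0$ in probability, which gives the bound on $T_{\rm I}$.

Each initial output is centered with variance $O(m^{1-4\gamma})$, so $\|e(0)\|=O_p(1)$. Lemma 3 with $\bar e=0$ and $\kappa=\lambda$ then gives $\sup_t\|e(t)\|\le\|e(0)\|+\|y\|=O_p(1)$.

**Kernel stability.** Write $\omega_k=(a_k,v_k)$. By (1) and the residual bound, $\|\dot\omega_k\|\le\Lambda\|\omega_k\|$ for a single $\Lambda=O_p(1)$. So $\|\omega_k(t)-\omega_k(0)\|\le(\mathrm e^{\Lambda t}-1)\|\omega_k(0)\|$. Let $h=H\rho_m^{-1}\log m$ for a constant $H$. The event

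$$
\|\omega_k(t)-\omega_k(0)\|\le h\|\omega_k(0)\|\quad\text{for all }k\text{ and all }t\le T_{\rm I}
$$

has probability arbitrarily close to one for large $H$ and all sufficiently large $m$. On this event, the masks of neuron $k$ stay constant unless

$$
E_k=\big\{\,|v_k(0)^\top\tilde x_i|\le h\|\tilde x_i\|\,\|\omega_k(0)\|\text{ for some }i\,\big\}
$$

occurs. The direction of $\omega_k(0)$ is uniform on the sphere in $\mathbb R^3$ and independent of its norm. Its component along any unit vector is uniform on $[-1,1]$. Thus $E_k$ is independent of $\|\omega_k(0)\|$ and has probability at most $nh$.

By (14), the contribution of neuron $k$ to $K_t$ is quadratic in $\omega_k$ for fixed masks. It is always at most $C\|\omega_k\|^2$ in norm, where $C$ depends only on the data. On the event above, once $h\le1$,

$$
D:=\sup_{t\le T_{\rm I}}\|K_t-K_0\|\le C'\sum_k\|\omega_k(0)\|^2\,(h+\mathbf 1_{E_k}).
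$$

The right side has mean at most $3C'(n+1)H\log m$. Markov's inequality gives $D=O_p(\log m)$.

**Residual.** Apply Lemma 3 on $[0,T_{\rm I}]$ with the constant curve $\bar e=-\varepsilon_m\bar K^{-1}y$ and with $\kappa=\kappa_m+\lambda-D$. Here $\kappa/\rho_m$ has a positive limit in probability. Uniformly on the interval,

$$
\xi=(K_t+\lambda I_n-\rho_m\bar K)\bar e=o_p(\rho_m\varepsilon_m).
$$

Also $\mathrm e^{-2\kappa T_{\rm I}}=\mathrm e^{2DT_{\rm I}}\varepsilon_m/\log m=o_p(\varepsilon_m)$, since $DT_{\rm I}=o_p(1)$. Both $e(T_{\rm I})$ and $e_{\rm qs}(T_{\rm I})$ therefore lie within $o_p(\varepsilon_m)$ of $\bar e$. $\square$

## Appendix C: Proof of Theorem 4

Below, $C$ depends only on $\beta,L,\Gamma$ and may change from line to line.

**Kernel decay.** Fix $z$ in (14). The vectors $g_k$ are constant, and they vanish for dead neurons. For the other neurons, $\|M_k\|\le\varepsilon\lambda$ and $r_k\le\beta|a_k|$. By (1),

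$$
|\dot Q_k+2\lambda Q_k|
=4|a_k|\,\big|(v_k^\top g_k)(M_k^\top g_k)+(M_k^\top v_k)\|g_k\|^2\big|
\le8\beta\varepsilon\lambda\,Q_k .
$$

Integrating and summing over $k$ gives

$$
\mathrm e^{-8\beta L\varepsilon}K_{t_0}\preceq\mathrm e^{2\lambda\tau}K_t\preceq\mathrm e^{8\beta L\varepsilon}K_{t_0}.
$$

This proves (8) and shows that $K_t\succeq(\kappa_*/C)I_n$.

**Residual and field.** Apply Lemma 3 with $\kappa=\kappa_*/C$ and $\bar e=\mathrm e^{2\lambda\tau}e_{\rm qs}(t_0)$. Then

$$
\xi=\big[\mathrm e^{2\lambda\tau}K_t-K_{t_0}+\lambda(\mathrm e^{2\lambda\tau}-1)I_n\big]e_{\rm qs}(t_0),
\qquad \dot{\bar e}=2\lambda\bar e .
$$

By (8) and the assumptions on $\kappa_*$, both vectors have empirical norm at most $C\varepsilon\kappa_*N$. Hence

$$
\|e_{\rm qs}-\bar e\|_n\le C\varepsilon N,\qquad \|e-\bar e\|_n\le(\delta_0+C\varepsilon)N .
$$

For small $\varepsilon$, the first bound gives $\|e_{\rm qs}\|_n\ge N/2$, and (9) follows. Since $\|\bar e-\mathrm e^{2\lambda\tau}e(t_0)\|_n=\mathrm e^{2\lambda\tau}\delta_0N$, the second bound and Cauchy–Schwarz give (10). $\square$

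## Appendix D: Drift of the minimum and condensation

### D.1 Proof of Theorem 5

All sums run over non-dead neurons. Let $\ell_k=\det(v_k,M_k)=r_kp_k$, so that $P=\sum_k\ell_k^2$ by balance. The data term in $\dot v_k$ is parallel to $M_k$ and drops out of the determinant. Thus

$$
\dot\ell_k=-\lambda\ell_k+r_k\langle\dot e,\psi_{\theta_k}\rangle_n. \tag{15}
$$

Differentiating $e+y=\sum_k\operatorname{sgn}(a_k)A_k\phi_{\theta_k}$ and using (2) gives $\dot e=U+W$, where

$$
U=\sum_k\operatorname{sgn}(a_k)\dot A_k\phi_{\theta_k},\qquad W=-2\sum_kr_k\ell_k\psi_{\theta_k}.
$$

We have $\|U\|_n\le C_\phi\mathcal V_A$. Balance and (6) give $\sum_kr_k^2\le\overline{\mathcal A}_T$, so $\|W\|_n\le2C_\psi(\overline{\mathcal A}_TP)^{1/2}$. This proves (12).

By (15),

$$
\dot P+2\lambda P=-\langle U+W,W\rangle_n\le\tfrac14\|U\|_n^2\le\tfrac14C_\phi^2\mathcal V_A^2,
$$

which integrates to (11).

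Finally, $R=\|M_I(e)\|>0$ is differentiable. Differentiate (3) and take the component along $u_\perp(\theta_*)$ to get $R\dot\theta_*=-\langle\dot e,\psi_{\theta_*}\rangle_n$. Together with (12), this gives (13). $\square$

### D.2 Proof of Theorem 6

For $k\in G$, put $\delta_k=\theta_k-\theta_*$. While the neuron is in the cell, (2) and (3) with $a_k=r_k$ give

$$
\dot\delta_k=-2R\sin\delta_k-\dot\theta_*,\qquad \dot r_k=(2R\cos\delta_k-\lambda)\,r_k .
$$

**The sign check.** Let $0<\eta\le d$. Whenever $\eta\le|\delta_k|\le d$,

$$
\frac{d}{dt}|\delta_k|\le-2R_0\sin\eta+|\dot\theta_*| .
$$

For $\eta=d$ the right side is negative, so the neuron cannot leave the band. This is claim 1. If $\dot\theta_*\to0$, then for each $\eta$ the right side is eventually below $-R_0\sin\eta$. From then on, $|\delta_k|$ is at most $\eta$ after a finite time and cannot exceed $\eta$ again. This is claim 3.

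**The identity.** Put $\tau=t-T$. In the band $2R\cos\delta_k\ge c_d$, so $r_k(t)\ge\mathrm e^{(c_d-\lambda)\tau}r_k(T)$. For $j,k\in G$, inserting this into (7) gives

$$
\sin\frac{\Delta_{jk}(t)}2\le\mathrm e^{-c_d\tau}\sin\frac{\Delta_{jk}(T)}2\le\sin\frac{\mathrm e^{-c_d\tau}\Delta_{jk}(T)}2 .
$$

The second inequality is concavity of the sine on $[0,\pi/2]$, which contains all three arguments. The sine is increasing there, so $\Delta_{jk}(t)\le\mathrm e^{-c_d\tau}\Delta_{jk}(T)$. This is claim 2. $\square$

### D.3 Proof of Corollary 7

Fix $t$ and the constants $c=a_k(t)$ and $c'=a_j(t)$. Consider the combination

$$
(a,v)=c\,(a_j,v_j)-c'(a_k,v_k).
$$

Its imbalance $a^2-\|v\|^2=c^2B_{jj}-2cc'B_{jk}+c'^2B_{kk}$ obeys the decay law (5), and $a(t)=0$. By Cauchy–Schwarz and (6),

$$
\mathrm e^{2\lambda(t-T)}\|v(t)\|^2\le\|v(T)\|^2\le(c^2+c'^2)\big(r_j(T)^2+r_k(T)^2\big)\le4\overline{\mathcal A}_T^{\,2}.
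$$

At time $t$, since $a_ja_k>0$, the law of cosines gives

$$
\|v\|^2=(a_kr_j-a_jr_k)^2+4A_jA_k\sin^2(\Delta_{jk}/2).
$$

Dropping the first square proves the bound. The last assertion follows from $\Delta_{jk}\le\pi\sin(\Delta_{jk}/2)$. $\square$
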